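# GLOBAL GUARANTEES FOR LOCAL MINIMIZERS OF PENALTY FUNCTIONS WITH OBJECTIVE PARAMETERS IN QUADRATIC AND 0-1 PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalty methods with an objective parameter are justified by global minimizers but run with local ones. We determine the resulting loss when the objective is a possibly indefinite quadratic form and the feasible set is a symmetric convex body. The loss is the worst ratio between an attainable target value and the value of a local minimizer scaled to the boundary of the body. For $m$ ellipsoids centered at the origin, an explicit smooth penalty function has ratio $(2+o(1))\ln m$. On a box, the constant 2 is optimal among all continuous, coercive exterior penalties that increase along rays and do not depend on the objective. For every symmetric convex body, the best ratio in this class is the square of the martingale type 2 constant, up to absolute factors. For Max-Cut, we construct a degree-weighted penalty function with one real variable per vertex. When the objective parameter is sufficiently negative, each of its local minimizers rounds to a cut with at least $3/4$ of the maximum weight.

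*Mathematics Subject Classification.* Primary: 90C26; Secondary: 90C20, 90C27, 46B09.

*Key words and phrases.* Penalty function, objective parameter, local minimizer, martingale type, Max-Cut.

## 1. Introduction

We study the nonconvex program

$$
(P)\qquad \min\ f_0(x)=x^TA_0x\quad\text{s.t. } x\in X,
$$

where $A_0$ is any symmetric matrix and $X=-X\subset R^n$ is compact and convex with nonempty interior. Let $M_*$ be the optimal value. We write $\|\cdot\|$ for the norm with unit ball $X$, $|\cdot|$ for the Euclidean norm, and $t_+=\max\{t,0\}$.

Morrison [10] proposed solving a constrained problem by adjusting a target $M$ for its objective value. For general constraints $f_i(x)\le0$, Meng, Hu and Dang [9] introduced the function

$$
Q(f_0(x)-M)+\sum_i P(f_i(x))
$$

and located $M_*$ by bisection. Their optimality theorems require global minimizers of this function. Their modified algorithm computes only approximate stationary points, yet it found good solutions of 0-1 programs in their experiments. They also observed that its behavior depends on the choice of $P$ and $Q$. This leaves two questions. What does a local minimizer of a penalty function guarantee about the global optimum? Which penalty function gives the best guarantee?

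Fix $M<0$ and put $q=f_0/M$. Then $f_0-M=|M|(1-q)$, and $M\ge M_*$ holds exactly when $\max_Xq\ge1$. We rescale the argument of $Q$ and allow a nonseparable penalty term:

$$
F(x,M)=Q(1-q(x))+R(x).
$$

**Definition 1.1.** A pair of continuous nonnegative functions $(Q,R)$ is *admissible* if

- $Q(0)=0$ and $Q$ is strictly increasing on $[0,\infty)$;
- $R$ vanishes exactly on $X$, increases strictly along each ray from the origin after it leaves $X$, and tends to infinity as $|x|\to\infty$.

**Definition 1.2.** An admissible pair has *local ratio* $\rho\ge1$ if, for every quadratic form $q$ with $\max_Xq\ge1$, every local minimizer $x$ of $Q(1-q)+R$ satisfies

$$
x\ne0,\qquad q(x)\ge\|x\|^2/\rho. \tag{1}
$$

Let $\rho(X)$ be the infimum of such $\rho$ over all admissible pairs.

Inequality (1) says that the feasible point $x/\|x\|$ has objective value at most $M/\rho$. Thus a single local minimizer either supplies such a point or proves that $M<M_*$. We prove three main results.

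1. If $X$ is an intersection of $m$ ellipsoids centered at the origin, an explicit penalty of the form used in [9] has local ratio $(2+o(1))\ln m$ (Theorem 2.1). No admissible pair improves the constant 2 on the box (Theorem 3.2).
2. For every $X$, the number $\rho(X)$ equals the squared martingale type 2 constant of $\|\cdot\|$, up to absolute factors (Theorem 3.3).
3. For Max-Cut, a degree-weighted penalty, a sufficiently negative $M$ and coordinatewise rounding give $3/4$ of the optimum at every local minimizer (Theorem 4.3).

Global guarantees for these problems have mostly come from semidefinite programming. Nemirovski, Roos and Terlaky [11] obtained the factor $O(\ln m)$ for ellipsoids, and Goemans and Williamson [5] obtained $0.878$ for Max-Cut. Without semidefinite programming, Trevisan [17] obtained $0.531$ by a spectral algorithm, and Soto [14] improved its analysis to $0.614$. Mei, Misiakiewicz, Montanari and Oliveira [8] studied local optima after lifting each variable to a unit vector in $R^k$; see also [18]. The Max-Cut guarantee in [8] is $0.878(1-1/(k-1))$, which first reaches $3/4$ at $k=8$.

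Continuous energies with one variable per vertex go back to Hopfield and Tank [6]. The recent construction of Banerjee, Mahapatra and Chaudhury [1] reproduces the local optima under single flips, which can have only half the maximum cut weight. We know of no earlier guarantee above $1/2$ for all local minimizers of such an energy. Our results concern local minimizers without lifting, and we do not claim to improve on semidefinite programming as an approximation algorithm.

The closest precedent for Theorem 2.1 is due to Nesterov [12], who used second-order optimality conditions on $\ell_p$ balls to obtain a logarithmic relaxation bound for the box. Bhattiprolu, Lee and Naor [2] related the approximability of (P) to Rademacher type. Martingale type governs the best regularizer in online convex optimization [15], and modifying a function to improve its local optima is the idea of non-oblivious local search [7]. Our proofs use Pisier's renorming [13], Burkholder's good-$\lambda$ argument [3], test functions as in viscosity theory [4], and differential equations modeled on Stein's [16].

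Section 2 gives the explicit penalty function and an algorithm. Section 3 identifies the best possible local ratio, and Section 4 treats Max-Cut.

## 2. A penalty function method with local minimizers

A point is *second-order stationary* for a $C^2$ function if the gradient vanishes there and the Hessian is positive semidefinite. Every local minimizer has this property.

Let $X=\{x\mid x^TA_ix\le1,\ i=1,\dots,m\}$, where $A_i\succeq0$ and $\sum_iA_i\succ0$. Let $L\ge1$ be the least number with $e^L\ge m(\sqrt3+\sqrt{2L})^4$, and put

$$
\rho_m=(\sqrt3+\sqrt{2L})^2,\qquad K=\sqrt{3L/2},\qquad \delta=2e^{-L}.
$$

As $m\to\infty$, we have $L=\ln m+O(\ln\ln m)$, so $\rho_m=2\ln m+O(\sqrt{\ln m})$. Define

$$
F(x,M)=(1-q(x))^2+\sum_{i=1}^mP(x^TA_ix-1),\qquad
P(t)=\frac{\delta}{K}\big(\sinh (Kt_+)-Kt_+\big). \tag{2}
$$

This function is $C^2$ and comes from an admissible pair.

**Theorem 2.1.** *If $\max_Xq\ge1$, then every second-order stationary point of (2) satisfies (1) with $\rho=\rho_m$.*

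*Proof.* Put $\nu=3+2K$ and $s=1+L/K$, so that $\nu s=\rho_m$. Write $q(z)=z^TBz$ with $B$ symmetric. At the stationary point $x$, let

$$
a=q(x),\qquad h_i=x^TA_ix,\qquad w_i=P'(h_i-1),\qquad Z=\sum_iw_ih_i.
$$

The first-order condition and its inner product with $x$ give

$$
2(1-a)Bx=\sum_iw_iA_ix,\qquad Z=2a(1-a). \tag{3}
$$

Hence $0\le a\le1$ and $Z\le1/2$. Since $w_i>0$ only if $h_i>1$, we have $w_i\le1/2$. From $P'(t)=\delta(\cosh(Kt_+)-1)$ we obtain

$$
e^{K(h_i-1)}\le2+e^L/2\le e^L.
$$

Therefore $\|x\|^2=\max_ih_i\le s$. It remains to prove $a\ge1/\nu$, and we may assume $a<1$.

Choose $y\in X$ with $q(y)\ge1$. By the Cauchy–Schwarz inequality, $|y^TA_ix|\le\sqrt{h_i}$, which is at most $h_i$ when $w_i>0$. So (3) gives $|y^TBx|\le a$. The second-order condition in the direction $y$ reads

$$
(1-a)q(y)\le2(y^TBx)^2+\frac12\sum_iw_i\,y^TA_iy+\sum_iP''(h_i-1)(y^TA_ix)^2.
$$

Using $0\le P''\le K(P'+\delta)$, then (3) and $1+2K\ge2$, we get

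$$
1-a\le2a^2+(\tfrac12+K)Z+K\delta ms\le(1+2K)a+K\delta ms.
$$

Finally, $K\delta ms\le2K/(\rho_m\nu)\le1/\nu$. Thus $(\nu-1)a\ge1-1/\nu$, that is, $a\ge1/\nu$. □

The bisection of [9] can now be run without global minimization. Let $F$ come from any pair with local ratio $\rho$.

**Local OPFA Algorithm:**

**Step 1:** Choose $a_1<M_*$ and $0<\epsilon<|a_1|$. Let $b_1=0$, $z=0$ and $k=1$.

**Step 2:** Let $M_k=(a_k+b_k)/2$, and find any local minimizer $x^k$ of $F(\cdot,M_k)$.

**Step 3:** If $x^k\ne0$ and $f_0(x^k/\|x^k\|)\le M_k/\rho$, let $z=x^k/\|x^k\|$, $a_{k+1}=a_k$ and $b_{k+1}=M_k$. Otherwise, let $a_{k+1}=M_k$ and $b_{k+1}=b_k$.

**Step 4:** If $b_{k+1}-a_{k+1}\le\epsilon$, return $z$. Otherwise, increase $k$ by one and go to Step 2.

**Theorem 2.2.** *After $\lceil\log_2(|a_1|/\epsilon)\rceil$ local solves, the algorithm returns $z\in X$ with $f_0(z)\le(M_*+\epsilon)/\rho$. For the function (2) with $\rho=\rho_m$, second-order stationary points suffice in Step 2.*

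*Proof.* If the test in Step 3 fails, then $M_k<M_*$, by Definition 1.2 or Theorem 2.1. Thus the relations $a_k<M_*$, $z\in X$ and $f_0(z)\le b_k/\rho$ are preserved. Each iteration halves $b_k-a_k$. □

**Remark 1.** A linear term $2g^Tx$ in the objective is handled by replacing it with $2tg^Tx$ and adding the constraint $t^2\le1$. This preserves the optimal value, and one of $\pm x$ is at least as good as $(x,t)$. A quadratic 0-1 program, written in $\pm1$ variables with its constant term removed, has a multilinear objective. It is therefore equivalent to its relaxation on the box and is covered as well.

## 3. The best penalty function

In this section, *homogeneous* means $H(sx)=s^2H(x)$ for $s\ge0$. The following lemma shows that a good local ratio forces a curvature bound, even when the penalty is nonsmooth or nonconvex.

**Lemma 3.1.** *Let an admissible pair have local ratio $\rho$. Let $G$ be continuous and homogeneous, with $0<G(x)<\|x\|^2/\rho$ for $x\ne0$. Then there is a lower semicontinuous homogeneous function $H:R^n\to[0,\infty)$ with the following properties.*

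*(i) $H\ge G$, and $H(x_0)=G(x_0)$ for some $x_0\ne0$.*

*(ii) If $\psi$ is $C^2$, $H-\psi$ has a local minimum at $x$, and $H(x)<\|x\|^2/\rho$, then*

$$
y^T\nabla^2\psi(x)y\le2\|y\|^2\qquad\text{for all }y.
$$

*Proof.* Let $x_0$ be a global minimizer of $Q((1-G)_+)+R$, and let $c$ be the minimum value. Since $0<G<1$ on $X\setminus\{0\}$ and $R>0$ outside $X$, we have $0<c<Q(1)$. The set $D=\{R\le c\}$ is compact and contains $X$. On $D$ define

$$
\eta(x)=1-Q^{-1}(c-R(x)),
$$

where $Q$ is inverted on $[0,1]$. This function is continuous and takes values in $(0,1]$. Put $H(0)=0$ and

$$
H(x)=\min\{s^{-2}\eta(sx)\mid s>0,\ sx\in D\}\qquad(x\ne0).
$$

Because $D$ is compact and $\eta$ is bounded away from zero, the minimum is attained and $H$ is lower semicontinuous. Clearly $H$ is homogeneous and $H\le\eta$ on $D$.

(i) If $R(x)<c$, then $Q((1-G(x))_+)\ge c-R(x)>0$, so $G(x)\le\eta(x)$. If $R(x)=c$, then $R(tx)<c$ for $0<t<1$, and the same inequality follows by continuity. Hence $G\le H$. In particular $G(x_0)\le\eta(x_0)\le1$, so the definition of $c$ gives $G(x_0)=\eta(x_0)>0$. This proves (i).

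(ii) Here $x\ne0$. Adding a constant to $\psi$, we may assume $\psi(x)=H(x)$. Replacing $x$ by $sx$ and $\psi$ by $s^2\psi(\cdot/s)$, we may also assume $x\in D$ and $H(x)=\eta(x)$. We shall construct a quadratic objective for which $x$ is a local minimizer of the penalty function.

Fix $\epsilon>0$, let $B=\frac12\nabla^2\psi(x)-\epsilon I$, and consider the following quadratic form in $(z,t)$:

$$
\Pi(z,t)=H(x)t^2+t\,\nabla\psi(x)^T(z-tx)+(z-tx)^TB(z-tx).
$$

Taylor's formula for $\psi(z/t)$ and the homogeneity of $H$ give

$$
\Pi(z,t)\le H(z)-\frac\epsilon2|z-tx|^2\qquad\text{for }(z,t)\text{ near }(x,1). \tag{4}
$$

Since $\Pi(x,1)=H(x)$, the polynomial $\Pi(x,\cdot)$ has a strict local maximum at $1$. Its coefficient of $t^2$ is therefore negative, and this coefficient is the same in $\Pi(z,\cdot)$ for every $z$. Consequently

$$
q(z)=\max_{t\in R}\Pi(z,t)
$$

is a quadratic form. The maximizing $t$ is linear in $z$ and equals $1$ at $z=x$. By (4), $q\le H$ near $x$, and $q(x)=\eta(x)$.

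The function $Q(1-q)+R$ equals $c$ at $x$. At nearby points of $D$ it is at least $c$, because $q\le\eta$ there. Outside $D$ it exceeds $c$. So $x$ is a local minimizer that violates (1), which forces $\max_Xq<1$. Thus

$$
y^TBy=\Pi(y,0)\le q(y)\le\|y\|^2.
$$

Letting $\epsilon\to0$ proves (ii). □

**Theorem 3.2.** *As $n\to\infty$, $\rho([-1,1]^n)=(2+o(1))\ln n$.*

*Proof.* Theorem 2.1 gives the upper bound. For the lower bound, fix $0<\epsilon<1/4$ and set

$$
r=(1-2\epsilon)\sqrt{2\ln n},\quad r'=(1-\epsilon)\sqrt{2\ln n},\quad t_0=\epsilon^2/8,\quad T=\ln(1/\epsilon).
$$

Here $\|\cdot\|$ is the maximum norm. With $g$ a standard Gaussian vector, let

$$
u_t(z)=\Pr\big(\|e^{-t/2}z+\sqrt{1-e^{-t}}\,g\|\le r'\big).
$$

For $t>0$ this function is smooth and satisfies $\partial_tu_t=\mathcal Lu_t$, where $\mathcal L=\frac12\Delta-\frac12z^T\nabla$ is the Ornstein–Uhlenbeck generator.

We need two estimates. First, if $\|z\|\le r$, $t\le2t_0$ and $n$ is large, then

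$$
u_t(z)\ge\Pr(\|g\|\le2\sqrt{2\ln n})\ge1/2. \tag{5}
$$

Second, among intervals of a given length, the centered one has the largest Gaussian measure. Hence

$$
\sup_zu_T(z)=\Pr\big(|g_1|\le\sqrt{2(1-\epsilon)\ln n}\big)^n\longrightarrow0. \tag{6}
$$

Define

$$
\phi(z)=1+\epsilon-\frac4{t_0}\int_{t_0}^Te^tu_t(z)\,dt.
$$

Then $\phi\le1+\epsilon$, and $\phi(z)\to1+\epsilon$ as $|z|\to\infty$. For large $n$, (5) gives $\phi<0$ on $\{\|z\|\le r\}$, and (6) gives

$$
\mathcal L\phi+\phi=1+\epsilon-\frac4{t_0}\big(e^Tu_T-e^{t_0}u_{t_0}\big)>1\quad\text{on }R^n. \tag{7}
$$

Let $G(0)=0$ and $G(x)=\max_{s>0}s^{-2}\phi(sx)$ for $x\ne0$. On the sphere $\|x\|=1$, the maximum is positive and can be restricted to a fixed compact interval of values $s\ge r$. So $G$ is continuous and homogeneous, $G\ge\phi$, and

$$
0<G(x)\le(1+\epsilon)\|x\|^2/r^2\qquad(x\ne0).
$$

Suppose some admissible pair has local ratio $\rho<r^2/(1+\epsilon)$. Apply Lemma 3.1, and choose a positive multiple $z$ of $x_0$ with $G(z)=\phi(z)$. Then $H-\phi$ has a minimum at $z$, and $H(z)<\|z\|^2/\rho$. Averaging (ii) over $y\in\{-1,1\}^n$ gives $\Delta\phi(z)\le2$.

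Since $s^{-2}\phi(sz)$ is maximal at $s=1$, we also have $z^T\nabla\phi(z)=2\phi(z)$. Thus $(\mathcal L\phi+\phi)(z)=\frac12\Delta\phi(z)\le1$, contrary to (7). Hence $\rho([-1,1]^n)\ge r^2/(1+\epsilon)$ for large $n$, and $\epsilon$ was arbitrary. □

We now turn to an arbitrary $X$. A *dyadic martingale* is a finite sequence $Z_k=d_1+\dots+d_k$, $0\le k\le N$, where $d_k=\varepsilon_ky_k(\varepsilon_1,\dots,\varepsilon_{k-1})\in R^n$ and the $\varepsilon_k$ are independent uniform signs. Let $S(X)$ be the least $S$ such that all dyadic martingales satisfy

$$
\mathbb E\|Z_N\|^2\le S\,\mathbb E\sum_k\|d_k\|^2. \tag{8}
$$

This is the square of the (dyadic) martingale type 2 constant. It is at least $1$, and it is finite by comparison with the Euclidean norm.

**Theorem 3.3.** *For every symmetric convex body $X$, in every dimension,*

$$
2^{-14}S(X)\le\rho(X)\le14\,S(X).
$$

*Proof. Upper bound.* Write $S=S(X)$. Following [13], define

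$$
U(x)=\sup\ \mathbb E\Big[\|x+Z_N\|^2-S\sum_k\|d_k\|^2\Big],
$$

with the supremum over all dyadic martingales. The zero martingale gives $U(x)\ge\|x\|^2$. Applying (8) to $\varepsilon_0(x+Z_k)$, with a new sign $\varepsilon_0$, gives $U(x)\le S\|x\|^2$. The function $U$ is convex, even and homogeneous, so $\sqrt U$ is a norm. Joining two martingales after a first step $\pm y$ shows that

$$
\tfrac12\big(U(x+y)+U(x-y)\big)\le U(x)+S\|y\|^2. \tag{9}
$$

Take

$$
Q(t)=t^2,\qquad R(x)=S^{-1}\min_{u\in X}U(x-u).
$$

Then $\sqrt{SR}$ is the distance to $X$ in the norm $\sqrt U$. It is convex and at least $\|x\|-1$, so the pair is admissible.

By (9), the function $t\mapsto R(x+ty)-t^2\|y\|^2$ is concave. As $R$ is also convex, it is differentiable, and

$$
0\le R(x+ty)\le R(x)+t\nabla R(x)^Ty+t^2\qquad(y\in X). \tag{10}
$$

In particular $(\nabla R(x)^Ty)^2\le4R(x)$ for $y\in X$. Convexity of $\sqrt R$ gives $R(tx)\le t^2R(x)$ for $0\le t\le1$, and hence $\nabla R(x)^Tx\ge2R(x)$.

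Suppose $q(y)\ge1$ for some $y\in X$. Let $x$ be a local minimizer of $(1-q)^2+R$, and put $a=q(x)$. From $2(1-a)\nabla q(x)=\nabla R(x)$ we get $R(x)\le2a(1-a)$, so $0\le a\le1$. If $a<1$, expanding along $y$ and using (10) gives

$$
2(1-a)\le(\nabla q(x)^Ty)^2+1\le\frac{R(x)}{(1-a)^2}+1\le\frac{1+a}{1-a}.
$$

Thus $a>1/5$ in all cases. Consequently

$$
\|x\|\le1+\sqrt{2Sa}\le(\sqrt5+\sqrt{2S})\sqrt a\le\sqrt{14Sa}.
$$

*Lower bound.* Let an admissible pair have local ratio $\rho$. Apply Lemma 3.1 with $G=\|\cdot\|^2/(4\rho)$, and normalize $\|x_0\|=1$. Choose a linear function $\ell\le\|\cdot\|$ with $\ell(x_0)=1$. Writing $z=x_0+x$, put

$$
V(x)=\min\{3/4,\ 4\rho H(z)-2\ell(z)+1\}.
$$

This function is lower semicontinuous, and its second entry is at least $(\|z\|-1)^2$. Hence

$$
V\ge0,\qquad V(0)=0,\qquad V(x)=3/4\ \text{ if }\|x\|\ge3. \tag{11}
$$

If $H(z)\ge\|z\|^2/\rho$, the second entry is at least $4\|z\|^2-2\|z\|+1\ge3/4$. It follows that, whenever $\psi$ is $C^2$ and $V-\psi$ has a local minimum at $x$,

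$$
y^T\nabla^2\psi(x)y\le8\rho\|y\|^2. \tag{12}
$$

Indeed, Lemma 3.1(ii) applies if $V(x)<3/4$, and otherwise $\psi$ has a local maximum at $x$.

We claim that

$$
\tfrac12\big(V(x+y)+V(x-y)\big)\le V(x)+4\rho\|y\|^2. \tag{13}
$$

If not, the left side exceeds $V(x)+\beta$ for some $\beta>4\rho\|y\|^2$. On the cylinder of points $x+ty+u$ with $|t|\le1$, $u\perp y$ and $|u|\le1$, consider

$$
\psi_j=\tfrac t2\big(V(x+y)-V(x-y)\big)+\beta t^2-j|u|^2.
$$

Let $(t_j,u_j)$ minimize $V-\psi_j$ there. The minimum is at most $V(x)$, so $u_j\to0$ as $j\to\infty$. At $(\pm1,0)$ the value exceeds $V(x)$, so lower semicontinuity prevents $t_j$ from accumulating at $\pm1$. For large $j$ the minimizer is therefore interior, and (12) gives $2\beta\le8\rho\|y\|^2$. This contradiction proves (13).

For a dyadic martingale, write $Z^*=\max_k\|Z_k\|$ and $\sigma^2=\sum_k\|d_k\|^2$. Iterating (13) gives $\mathbb EV(Z_N)\le4\rho\,\mathbb E\sigma^2$. Stop the martingale when its norm first reaches $3$, use (11), and rescale. We obtain

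$$
\Pr(Z^*\ge\lambda)\le48\rho\lambda^{-2}\,\mathbb E\sigma^2\qquad(\lambda>0). \tag{14}
$$

It remains to pass from (14) to (8). Let $\theta=(1536\rho)^{-1/2}$ and fix $\lambda>0$. Keep the increment $d_k$ if

$$
\max_{j<k}\|Z_j\|>\lambda\quad\text{and}\quad\sum_{j\le k}\|d_j\|^2\le\theta^2\lambda^2,
$$

and replace it by zero otherwise. Since $\|d_k\|$ does not depend on $\varepsilon_k$, the result is again a dyadic martingale. Its expected sum of squared increments is at most $\theta^2\lambda^2\Pr(Z^*>\lambda)$. On the event $\{Z^*>2\lambda,\ \sigma\le\theta\lambda\}$, its norm reaches $(1-\theta)\lambda\ge\lambda/2$. By (14),

$$
\Pr(Z^*>2\lambda)\le\Pr(\sigma>\theta\lambda)+\tfrac18\Pr(Z^*>\lambda).
$$

Integrating against $2\lambda\,d\lambda$ gives $\frac18\mathbb E(Z^*)^2\le\theta^{-2}\mathbb E\sigma^2$. Thus $S(X)\le12288\rho\le2^{14}\rho$. □

**Example 3.1.** For the $\ell_1$ ball, the increments $d_k=\varepsilon_ke_k$ give $S(X)\ge n$. Every admissible penalty function for this set therefore loses a factor of order at least $n$ on some objective, whereas a logarithmic factor suffices for the box.

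## 4. A penalty function for the maximum cut problem

For a restricted class of objectives, the logarithmic loss can be avoided. Consider a graph with weights $w_{ij}=w_{ji}\ge0$ and $w_{ii}=0$, normalized so that $\sum_{i,j}w_{ij}=1$. Discard isolated vertices, and put

$$
W=(w_{ij}),\qquad d_i=\sum_jw_{ij}>0,\qquad f_0(x)=x^TWx.
$$

A vector $y\in\{-1,1\}^n$ cuts the fraction $\frac12(1-f_0(y))$ of the total weight. Since $f_0$ is affine in each variable, Max-Cut is equivalent to minimizing $f_0$ on any box $[-\tau,\tau]^n$.

We use a rounding function $r$ and two auxiliary functions $b$ and $c$. For $t\ge0$, let $r(t)=\min\{3t/2,1\}$ and

$$
\begin{array}{lll}
b(t)=2r(t)-t,& c(t)=(r(t)-t)^2&\text{if }0\le t\le1,\\[2pt]
b(t)=(t+2)/3,& c(t)=tb(t)-1&\text{if }t\ge1.
\end{array}
$$

Extend $r$ and $b$ as odd functions and $c$ as an even function. All three are continuous, and $c\ge0$.

**Lemma 4.1.** *For all real $s$ and $t$,*

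$$
E(s,t):=2r(s)r(t)-b(s)t-b(t)s+c(s)+c(t)\ge0.
$$

*Proof.* If $|s|,|t|\le1$, then $E=(r(s)-s+r(t)-t)^2$. Otherwise, by symmetry, assume $s=1+h$ with $h\ge0$.

If $|t|\le1$, put $\xi=r(t)-t$. Since $\xi\le1-t$,

$$
E=\xi^2+h\big(\tfrac43(1-t)-2\xi\big)+\tfrac13h^2\ge\xi^2-\tfrac23\xi h+\tfrac13h^2\ge0.
$$

If $t\ge1$, then $E=(s-t)^2/3$. If $t\le-1$, then $E\ge-2+b(s)|t|+b(|t|)s\ge0$. □

**Lemma 4.2.** *There are $\tau\in(0,1/4)$ and an odd $C^1$ function $p$ such that, with $\alpha=3/4+\tau$:*

*(i) $p=0$ on $[0,\tau]$, $p>0$ on $(\tau,\infty)$, and $p(t)>t$ for $t\ge4$;*

*(ii) $\alpha(1+p')\le1+bp-c$ on $R$.*

*Proof.* First let $p_0$ solve the linear equation

$$
p_0'=\tfrac13+\tfrac43(bp_0-c),\qquad p_0(0)=0. \tag{15}
$$

We show that $p_0>0$ on $(0,4]$ and $p_0(4)>4$.

On $[0,2/3]$, the equation is $p_0'=\frac13+\frac83tp_0-\frac13t^2$. The polynomial $\frac13t+\frac5{27}t^3+\frac8{81}t^5$ is a subsolution. Hence $p_0>0$ on $(0,2/3]$ and $p_0(2/3)>0.29$.

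On $[2/3,1]$, the function $v=t+p_0$ satisfies $v'=\frac43(2-t)v$, with $v(2/3)>0.956$. Thus $v'>1$, so $p_0$ increases, and

$$
v(1)>0.956\,e^{14/27}>0.956\cdot1.679>8/5.
$$

On $[1,4]$, the function $u=t-p_0$ satisfies $u'=-\frac23+\frac43bu$, with $u(1)<2/5$. Let $\bar u=\frac2{15}(4-t)$. Then $\bar u(1)=2/5$ and

$$
b\bar u=\tfrac2{45}(t+2)(4-t)\le\tfrac25,
$$

so $\bar u'\ge-\frac23+\frac43b\bar u$. By comparison, $u<\bar u$ on $[1,4]$. This proves both assertions about $p_0$.

Now let $\chi$ be $0$ on $[0,\tau]$, $1$ on $[2\tau,\infty)$, and linear in between. Define $p$ on $[0,\infty)$ by

$$
\alpha p'=\chi\cdot(1-\alpha+bp-c),\qquad p(0)=0,
$$

and extend it as an odd function. By Gronwall's inequality, $p\to p_0$ uniformly on $[0,4]$ as $\tau\to0$.

Since $c\le1/16$ on $[0,1/2]$, the factor $1-\alpha+bp-c$ is positive there for small $\tau$. This gives (ii), with equality beyond $2\tau$, and it gives $p>0$ on $(\tau,1/2]$. Uniform convergence gives $p>0$ on $[1/2,4]$ and $p(4)>4$.

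For $t\ge4$, the function $u=t-p$ satisfies $\alpha u'=2\alpha-2+bu$. The right side is negative whenever $u\le0$, so $u$ stays negative. □

Fix these $\tau$ and $p$, which do not depend on the graph. The function $P(t)=\int_0^tp$ is $C^2$, coercive and nonnegative, and it vanishes exactly on $[-\tau,\tau]$. Our penalty function for the box $[-\tau,\tau]^n$ is

$$
F(x,M)=\frac{(f_0(x)-M)^2}{4|M|}+\sum_{i=1}^nd_iP(x_i). \tag{16}
$$

**Theorem 4.3.** *Let $M\le-64/\tau$, and let $x$ be any second-order stationary point of (16). Choose independent signs with means $r(x_i)$. The expected weight of the resulting cut is at least $3/4$ of the maximum. A cut of at least this expected weight can be obtained deterministically by fixing the signs one at a time.*

*Proof.* Put $\mu=-M$ and $\lambda=1+f_0(x)/\mu$. The first-order condition is

$$
d_ip(x_i)=-\lambda(Wx)_i,\qquad i=1,\dots,n. \tag{17}
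$$

Multiplying by $x_i$ and summing gives $\mu\lambda(1-\lambda)=\sum_id_ix_ip(x_i)\ge0$. Thus $0\le\lambda\le1$. At an index where $|x_i|$ is largest, (17) gives $|p(x_i)|\le|x_i|$. By Lemma 4.2(i),

$$
\max_i|x_i|<4,\qquad 0\le1-\lambda\le16/\mu. \tag{18}
$$

Let $y\in\{-1,1\}^n$ be a maximum cut. The second-order condition in the direction $y$ gives

$$
-\lambda f_0(y)\le\sum_id_ip'(x_i)+\frac2\mu(y^TWx)^2\le\sum_id_ip'(x_i)+\frac{32}\mu. \tag{19}
$$

Let $z_i=r(x_i)$. Multiply the inequality $E(x_i,-x_j)\ge0$ by $w_{ij}/2$ and sum over $i,j$. We obtain

$$
-f_0(z)\ge-\sum_ib(x_i)(Wx)_i-\sum_id_ic(x_i).
$$

Now multiply by $\lambda$, and use (17), $c\ge0$ and $\sum_id_i=1$. With Lemma 4.2(ii) and (19), this yields

$$
\begin{aligned}
1-\lambda f_0(z)&\ge\sum_id_i\big(1+b(x_i)p(x_i)-c(x_i)\big)\\
&\ge\alpha\sum_id_i\big(1+p'(x_i)\big)\\
&\ge\alpha\big(1-\lambda f_0(y)\big)-32/\mu.
\end{aligned}
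$$

Since $|f_0(z)|\le1$ and $|f_0(y)|\le1$, (18) gives

$$
1-f_0(z)\ge\alpha\big(1-f_0(y)\big)-64/\mu.
$$

A maximum cut contains at least half the weight, so $1-f_0(y)\ge1$. As $64/\mu\le\tau$, we conclude that $1-f_0(z)\ge\frac34(1-f_0(y))$.

By multilinearity, $\frac12(1-f_0(z))$ is the expected fraction of the weight that is cut. Moving each $z_i$ in turn to the better of $\pm1$ does not increase $f_0$. □

**Remark 2.** The same proof, with $\lambda=1$ and no error terms, applies to the classical form $\frac12f_0(x)+\sum_id_iP(x_i)$. In that form one may take $P'$ to be the odd extension of the solution of (15), if $P$ need not vanish on an interval.

## 5. Conclusions

For quadratic forms on symmetric convex bodies, bisection on the objective parameter retains a global guarantee when every subproblem is solved only locally. Among admissible penalty functions, with feasibility restored by scaling, the best guarantee is determined up to absolute factors by martingale type. For $m$ ellipsoids centered at the origin, its worst case is $(2+o(1))\ln m$, and the function (2) attains this order with the optimal constant.

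For Max-Cut, every local minimizer of (16) with $M\le-64/\tau$ yields $3/4$ of the optimum. We do not claim that $3/4$ is the best constant for such penalty functions, and we have not analyzed the running time of the local solver.
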